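# Spurious Subgroups in the Heterogeneous and Functional Cox Model with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lou, Du, Wu and Sun (2026) look for latent subgroups in interval-censored data by fitting a mixture of functional Cox models. The functional covariate is compressed to $q$ basis coefficients, and the number of subgroups is chosen by BIC. We ask what the compression does to the number chosen. In subgroup $k$, the discarded part of the covariate acts as a random effect with a vanishing standard deviation $\sigma_k$. We assume Gaussian covariates with the functional one independent of the scalar ones, a nonzero common effect, a bounded sieve, and baseline hazards that are accurately approximated with $o(q)$ parameters. If $q\asymp n^\rho$ with $0<\rho<1$ and $\sigma_k\asymp q^{-r_k}$, the selected number converges to $\sum_k\lceil(1-\rho)/(4\rho r_k)\rceil$, provided this value is among the finitely many candidates. On the upper half of each step of this staircase, the fitted proportions within a true subgroup converge to Gauss–Hermite weights. A homogeneous population can thus be reported as two subgroups with proportions $(1/2,1/2)$, or three with proportions $(1/6,2/3,1/6)$. The main tool is an $o_p(q\log n)$ bound on the likelihood gained by overfitting, which needs no identifiability condition.

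## 1 Introduction

Mixtures of Cox models are used to find groups of patients whose risks or covariate effects differ. Lou et al. (2026) recently extended this approach to interval-censored data with a functional covariate. They approximate each functional coefficient by $q$ B-splines and each baseline cumulative hazard by a Bernstein polynomial, and they select the number of subgroups by BIC. Their Theorem 3 shows that the selected number is asymptotically not too small, and leaves open whether it is too large.

The question considered here comes from their analysis of the Alzheimer's Disease Neuroimaging Initiative (ADNI). A hippocampal surface measured at about 30,000 points was represented by $q=4$ coefficients, and BIC found two subgroups of almost equal size. Whatever the four coefficients miss still affects the hazard, so the estimation procedure itself creates unobserved heterogeneity. This heterogeneity disappears as $q$ grows, but the power to detect it grows with the sample size $n$. Can it be mistaken for subgroups, and if so, how many and in what proportions?

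The qualitative mechanism is familiar. Omitted covariates act as a frailty in the Cox model (Gail et al., 1984; Struthers and Kalbfleisch, 1986), and frailties are often fitted by finitely many mass points (Heckman and Singer, 1984). Misspecified components can produce extra latent classes (Bauer and Curran, 2003). Under a fixed misspecification, Cai et al. (2021) proved that the posterior number of components diverges. In our problem the model is correct, and only a vanishing approximation error is present.

Two other lines of work are relevant. The first concerns the consistency of BIC for mixtures, proved by Keribin (2000) and by Gassiat and van Handel (2013). Nguyen and Nguyen (2025) weakened the conditions by slightly enlarging the penalty, and Mendes (2026) treated dependent data. To our knowledge, these results do not cover components whose dimension grows like a power of $n$. The second concerns the geometry of Gaussian location mixtures. Wu and Verdú (2010) and Ma et al. (2024) used Gauss quadrature to approximate them by finite mixtures, and Doss et al. (2023) bounded their local entropy in high dimension. Those papers do not determine the order that a likelihood criterion selects.

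For Gaussian covariates, and under the other conditions listed in the abstract, we find the limit of the selected order. With $\varepsilon_n=(q\log n/n)^{1/2}$, subgroup $k$ is split into exactly $\kappa$ pieces when
$$\sigma_k^{2\kappa}\ll\varepsilon_n\ll\sigma_k^{2\kappa-2}.$$
The case $\kappa=1$ gives consistency of the unmodified BIC in growing dimension. If also $\varepsilon_n\ll\sigma_k^{2\kappa-1}$, the pieces converge after rescaling to the $\kappa$-point Gauss–Hermite rule.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples, Section 5 returns to the ADNI analysis, and Section 6 discusses what remains open. The conditions are in Appendix A and the proofs in Appendix B.

## 2 Sieve Maximum Likelihood Estimation

### 2.1 Model and Likelihood Function

Each of $n$ independent subjects has covariates $W\in\mathbb R^{p_1}$, $Z\in\mathbb R^{p_2}$ and $X\in L_2[0,1]$, and an unobserved label $G$ with $P(G=k)=\omega_k$. Given $G=k$, the failure time $T$ has cumulative hazard
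$$\Lambda_k(t)e^{\eta_k},\qquad \eta_k=W^\top\beta+Z^\top\alpha_k+\int_0^1X(s)\gamma_k(s)\,ds .$$
True values carry a subscript $0$, and there are $K_0$ true subgroups.

The subject is examined at times $U=(U_1<\dots<U_J)$. With $U_0=0$ and $U_{J+1}=\infty$, we observe the index $Y$ for which $U_Y<T\le U_{Y+1}$. For a parameter $\theta$ with $K$ components, the conditional probability of $Y=y$ is
$$p_\theta(y)=\sum_{k=1}^K\omega_k\left[\exp\{-\Lambda_k(U_y)e^{\eta_k}\}-\exp\{-\Lambda_k(U_{y+1})e^{\eta_k}\}\right],$$
where $\Lambda_k(0)=0$ and $\Lambda_k(\infty)=\infty$. We suppress the dependence on $U$ and the covariates, and write $\ell_n(\theta)=\sum_i\log p_\theta(Y_i)$.

### 2.2 Sieve Estimation and Selection of $K$

Let $b_1,\dots,b_q$ be basis functions, where $q=q_n$. They may be B-splines, but this is not required. Put $\|\gamma\|_{\mathcal H}^2=E(\int X\gamma)^2$. For a constant $M$, let $\Gamma_n$ be a compact subset of the span of the basis on which $\|\gamma\|_{\mathcal H}\le M$, such as an $L_2$ ball of fixed radius.

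The sieve $\Theta_{n,K}$ consists of the parameters with $\omega$ in the closed simplex, $\|\beta\|\le M$, $\|\alpha_k\|\le M$, $\gamma_k\in\Gamma_n$, and $\Lambda_k$ a Bernstein polynomial of degree $m=m_n$ on $[u,\tau]$ with nondecreasing coefficients in $[0,M]$. Apart from the form of the bounds, this is the sieve of Lou et al. (2026).

Let $\hat\theta_{[K]}$ be a global maximizer of $\ell_n$ over $\Theta_{n,K}$. The estimator $\hat K$ minimizes
$$\mathrm{BIC}(K)=-2\ell_n(\hat\theta_{[K]})+\{p_1-1+K(p_2+q+m+2)\}\log n$$
over a fixed finite set $\mathcal K$.

### 2.3 The Likelihood of the Compressed Data

The procedure uses $X$ only through $D=(\int Xb_1,\dots,\int Xb_q)$. Let $\gamma_{kn}$ minimize $\|\gamma_{0k}-\gamma\|_{\mathcal H}$ over the span of the basis, and define
$$\sigma_k=\|\gamma_{0k}-\gamma_{kn}\|_{\mathcal H},\qquad \eta_{kn}=W^\top\beta_0+Z^\top\alpha_{0k}+\int X\gamma_{kn}.$$
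Suppose $X$ is Gaussian and independent of $(W,Z)$. Then $\int X(\gamma_{0k}-\gamma_{kn})$ is $N(0,\sigma_k^2)$ and independent of $(W,Z,D)$. The true law of $Y$ given $(U,W,Z,D)$ is therefore
$$p^*(y)=\sum_{k=1}^{K_0}\omega_{0k}\,E_\zeta f_{ky}(\eta_{kn}+\sigma_k\zeta),\tag{1}$$
where $\zeta$ is standard normal and $f_{ky}(x)=\exp\{-\Lambda_{0k}(U_y)e^x\}-\exp\{-\Lambda_{0k}(U_{y+1})e^x\}$. Write
$$\ell_n^*=\sum_i\log p^*(Y_i),\qquad h^2(\theta)=E\sum_y\left\{\sqrt{p_\theta(y)}-\sqrt{p^*(y)}\right\}^2 .$$

## 3 Asymptotic Properties

Conditions C1–C4 in Appendix A require Gaussian covariates with $X$ independent of $(W,Z)$, independent examination times, distinct subgroups and $\beta_0\ne0$. They also require $q\to\infty$, $q\le n^{\bar\rho}$ for some $\bar\rho<1$, $m=o(q)$, and a sieve that contains the $\gamma_{kn}$ and approximates the baselines with error $o(\varepsilon_n)$. Recall that $\varepsilon_n=(q\log n/n)^{1/2}$.

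**Theorem 1.** *Suppose that Conditions C1–C4 hold, and fix $K$.*

*(i) There is a constant $C$ such that, with probability tending to one,*
$$\ell_n(\theta)-\ell_n^*\le-\tfrac12nh^2(\theta)+Cq\log n\quad\text{for all }\theta\in\Theta_{n,K}.$$

*(ii) For every $t>0$, $P\{\ell_n(\hat\theta_{[K]})-\ell_n^*>t\,q\log n\}\to0$.*

Part (i) is a standard type of bound (Wong and Shen, 1995). It cannot exclude overfitting, because its error term has the same order as the BIC penalty. Part (ii) shows that the gain from fitting noise is of smaller order.

Now suppose there are fixed integers $\kappa_k\ge1$ such that
$$\sigma_k^{2\kappa_k}=o(\varepsilon_n),\qquad \varepsilon_n=o(\sigma_k^{2\kappa_k-2}),\qquad k=1,\dots,K_0,\tag{2}$$
where $\sigma_k^0=1$. Put $K^*=\kappa_1+\dots+\kappa_{K_0}$.

**Theorem 2.** *Suppose that Conditions C1–C4 and (2) hold and that $K^*\in\mathcal K$. Then $P(\hat K=K^*)\to1$. In particular, under C1–C4, BIC is consistent if $K_0\in\mathcal K$ and $n\max_k\sigma_k^4=o(q\log n)$.*

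The next result describes the fitted components. Let $z_{\kappa1}<\dots<z_{\kappa\kappa}$ and $w_{\kappa1},\dots,w_{\kappa\kappa}$ be the nodes and weights of the Gauss–Hermite rule. This is the unique distribution on $\kappa$ points whose first $2\kappa-1$ moments are those of $N(0,1)$. For $\kappa=2$ it puts mass $1/2$ at each of $\pm1$. For $\kappa=3$ it puts masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$.

**Theorem 3.** *Under the assumptions of Theorem 2, evaluate the fitted model at a new independent subject. With probability tending to one, the fitted components can be labelled $(k,j)$, $1\le j\le\kappa_k$, in such a way that $\sum_j\hat\omega_{kj}\to_p\omega_{0k}$ for every $k$. For each $k$ that also satisfies $\varepsilon_n=o(\sigma_k^{2\kappa_k-1})$,*
$$\hat\omega_{kj}\to_p\omega_{0k}\,w_{\kappa_kj},\qquad 
\frac1{\sigma_k}\log\frac{\hat\Lambda_{kj}(U_1)e^{\hat\eta_{kj}}}{\Lambda_{0k}(U_1)e^{\eta_{kn}}}\to_p z_{\kappa_kj}.$$

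The labelling may depend on the new subject, but the collection of fitted weights does not. Although every fitted component has its own baseline and functional coefficient, the limiting weights depend only on $\omega_{0k}$ and $\kappa_k$.

**Corollary 1.** *Suppose that C1–C4 hold, $q\asymp n^\rho$ with $0<\rho<1$, and $\sigma_k\asymp q^{-r_k}$ with $r_k>0$. Put $\nu_k=(1-\rho)/(4\rho r_k)$. If $\sum_k\lceil\nu_k\rceil\in\mathcal K$, then*
$$\hat K\to_p\sum_{k=1}^{K_0}\lceil\nu_k\rceil .$$
*This limit equals $K_0$ if and only if $\rho(4r_k+1)\ge1$ for every $k$. The Gauss–Hermite limits of Theorem 3 hold for each $k$ with $\nu_k>\lceil\nu_k\rceil-1/2$.*

This follows because $\sigma_k^{4a}/\varepsilon_n^2\asymp n^{4\rho r_k(\nu_k-a)}/\log n$, which tends to zero for $a\ge\nu_k$ and to infinity for $a<\nu_k$.

## 4 Some Examples

Every exponent $r>0$ occurs with cubic B-splines. Let $\mathcal S_l$ be the space of cubic splines on $2^l$ equal intervals, and choose $e_l\in\mathcal S_{l+1}$ of unit $L_2$ norm and orthogonal to $\mathcal S_l$. With independent standard normal $\zeta_l$, set
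$$X=\sum_{l\ge0}2^{-lr/2}\zeta_le_l,\qquad \gamma_{01}=\sum_{l\ge0}2^{-lr/2}e_l .$$
Take $K_0=1$, $\Lambda_{01}(t)=t$, $m=3$ and $\beta_0\neq0$, with $M$ and the $L_2$ ball $\Gamma_n$ large enough. In $\mathcal S_L$, which has dimension $q=2^L+3$, the partial sum of $\gamma_{01}$ over $l<L$ is a best approximation. Hence $\sigma_1^2=\sum_{l\ge L}2^{-2lr}\asymp q^{-2r}$.

The population is homogeneous. For $q\asymp n^{1/4}$, the order used by Lou et al. (2026), Corollary 1 gives the following limits.

| Exponent | Limit of $\hat K$ | Limit of $\hat\omega$ |
|---|---|---|
| $r\ge3/4$ | 1 | 1 |
| $1/2\le r<3/4$ | 2 | not determined here |
| $3/8\le r<1/2$ | 2 | $(1/2,1/2)$ |
| $3/10\le r<3/8$ | 3 | not determined here |
| $1/4\le r<3/10$ | 3 | $(1/6,2/3,1/6)$ |

Spurious subgroups thus require a rough functional effect or a small basis. If $\sigma_k=O(q^{-r})$ with $\rho r>1/4$, a condition of the form used by Lou et al. for asymptotic normality, then $n\sigma_k^4\to0$ and Theorem 2 gives consistency.

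There is also a safe choice of $q$ that needs little knowledge of the smoothness. The bound $\sigma_k^2=O(1/q)$ holds for equally spaced splines when $\gamma_{0k}$ has bounded variation. It holds for every $\gamma_{0k}\in L_2$ when the basis consists of the leading eigenfunctions of the covariance of $X$, since the $q$th eigenvalue is at most $E\|X\|^2/q$. Under this bound and C1–C4, any $q\ge n^{1/3}$ makes BIC consistent. The example with $r=1/2$ shows that, under the bound $\sigma_k^2=O(1/q)$ alone, the exponent $1/3$ cannot be lowered.

## 5 An Application

We have not reanalyzed the ADNI data, and comment only on the published fit. With 372 participants and $q=4$, Lou et al. (2026) obtained $\hat K=2$ and $\hat\omega=(0.4935,0.5065)$. The two subgroup-specific effects of delayed recall were $-0.43$ and $-0.60$, with standard errors $0.33$ and $0.29$. Equal weights and similar effects agree with the first spurious split in Theorem 3. On the other hand, the two estimated hippocampal effects were reported to differ clearly.

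This does not show that the subgroups are spurious, since our results are asymptotic and concern small $\sigma_k$. It does show that a balanced split selected by BIC can arise without any true subgroups. A useful check is to refit with larger values of $q$. By Theorem 2, a split caused by compression disappears once $n\sigma_k^4\ll q\log n$, whereas true subgroups persist in large samples.

## 6 Discussion and Concluding Remarks

Under our conditions, BIC counts the quadrature nodes needed to represent the discarded part of the functional covariate to accuracy $\varepsilon_n$. This count equals the number of true subgroups exactly when one node per subgroup is enough.

Gaussianity has two main roles. It makes the discarded part an independent normal effect, and it supplies the rotation invariance behind Theorem 1(ii). We do not know the corresponding results for other designs, or when $m$ is comparable to $q$.

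Three further questions remain open. These are the behaviour at the boundaries $\sigma_k^{2\kappa}\asymp\varepsilon_n$, the limit of the weights on the lower half of a step, and the effect of choosing $q$ and $K$ together by BIC.

## Appendix A: Conditions

**C1.** $(W,Z)$ is a centred nondegenerate Gaussian vector, and $X$ is a centred Gaussian element of $L_2[0,1]$. The examination times lie in $[u,\tau]$ with $u>0$, and $1\le J\le J_0$ for a constant $J_0$. The four objects $(W,Z)$, $X$, $G$ and $U$ are independent, and $T$ is independent of $U$ given $(W,Z,X,G)$.

**C2.** $\beta_0\ne0$, $\omega_{0k}>0$ and $0<\Lambda_{0k}(u)\le\Lambda_{0k}(\tau)<\infty$. The $K_0$ numbers $\Lambda_{0k}(U_1)e^{\eta_{0k}}$ are almost surely distinct.

**C3.** $q\to\infty$, $q\le n^{\bar\rho}$ for some $\bar\rho<1$, and $m=o(q)$.

**C4.** $\|\beta_0\|\le M$, $\|\alpha_{0k}\|\le M$ and $\gamma_{kn}\in\Gamma_n$. There are Bernstein polynomials $\Lambda_{kn}$ of degree $m$, with nondecreasing coefficients in $[0,M/2]$, and numbers $a_n=o(\varepsilon_n)$ with the following property. Almost surely, for $1\le j\le J$, the increment of $\Lambda_{kn}$ over $(U_{j-1},U_j]$ lies between $1-a_n$ and $1+a_n$ times that of $\Lambda_{0k}$.

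The last part of C2 holds, for example, when the $\alpha_{0k}$ are distinct. The last part of C4 holds with $a_n=0$, $m=3$ and large $M$ for the baselines $t$ and $t^2$ used in the simulations of Lou et al. (2026).

## Appendix B: Proofs

Constants $C$ do not depend on $n$ or $\theta$ and may change from line to line. Inequalities are asserted for large $n$. Every linear predictor allowed by the sieve is centred normal with variance at most a constant $M_1^2$.

### B.1 Derivative Bounds

Call $f(x)=\exp(-ae^x)-\exp(-be^x)$, with $0\le a\le b\le\infty$ and $a<\infty$, a *cell function*. It is either positive or identically zero, and the bounds below are trivial in the second case. Put $\Psi(x)=1+\log(1/x)$.

**Lemma 1.** *Every cell function satisfies $|f^{(j)}|\le C_jf\,\Psi(f)^j$. Let $F(v)=\sum_i\omega_if_i(s_i^\top v)$ be a mixture of cell functions with $\|s_i\|\le M_1$. Then every partial derivative $\partial^j$ of order $j$ satisfies*
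$$|\partial^jF|\le C_jF\,\Psi(F)^j,\qquad |\partial^j\sqrt F|\le C_j .$$
*The constants depend only on $j$ and $M_1$.*

*Proof.* Write $f=e^{-t}(1-e^{-t'})$ with $t=ae^x$ and $t'=(b-a)e^x$. For $j\ge1$, the $j$th derivative of $e^{-t}$ in $x$ is $e^{-t}P_j(t)$, where $P_j$ is a polynomial of degree $j$ with $P_j(0)=0$. The $j$th derivative of the first factor is therefore at most $Ce^{-t}(1+t)^j$ in absolute value, and $t\le\log(1/f)$. That of the second factor is at most $C\min(1,t')\le C(1-e^{-t'})$. Leibniz's rule gives the first bound.

The function $x\{j+\log(1/x)\}^j$ is concave on $[0,1]$ and within constant factors of $x\Psi(x)^j$, so Jensen's inequality gives the bound for $F$. The chain rule then gives $|\partial^j\sqrt F|\le C\sqrt F\,\Psi(F)^j\le C$. ∎

### B.2 Proof of Theorem 1

We describe a mixture by a low-dimensional parameter and an orthonormal frame, as Doss et al. (2023) do for Gaussian mixtures. We then show that near $p^*$ the likelihood depends so weakly on the frame that a very coarse net of frames suffices.

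**Step 1: discretization.** Let $d=p_1+p_2+q$. Write $(W,Z,D)$ as a linear function of a standard normal vector $V\in\mathbb R^d$, obtained by standardizing and, if $D$ is degenerate, adding independent coordinates. After a rotation, $V=(V_0,V_1)$, where $V_0\in\mathbb R^{K_0}$ and every $\eta_{kn}$ is a linear function of $V_0$. By (1), $V_1$ is independent of $(Y,U,V_0)$.

The $K$ predictors of any $\theta\in\Theta_{n,K}$ can be written as $s_j^\top(V_0,Q^\top V_1)$. Here $s_j\in\mathbb R^{K_0+K}$, $\|s_j\|\le M_1$, and $Q$ is a *frame*, meaning a $(d-K_0)\times K$ matrix with $Q^\top Q=I$. Let $\lambda$ collect the weights, the $s_j$ and the Bernstein coefficients. Every pair $(\lambda,Q)$ defines probabilities
$$p_{\lambda,Q}(y)=F_\lambda(y,U,V_0,Q^\top V_1).$$
The law of $(Y,U,V_0,Q^\top V_1)$ does not depend on $Q$. Hence the Hellinger distance from $p_{\lambda,Q}$ to $p^*$ depends only on $\lambda$, and we denote it by $h(\lambda)$.

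The frames have a $\delta$-net in Frobenius norm with at most $(1+2\sqrt K/\delta)^{Kd}$ elements. Let $\mathcal Q_n$ be such a net for $\delta=n^{-6}$. Take $n^{-6}$-nets for the weights and the $s_j$. Round the Bernstein coefficients down to $\{0\}\cup\{Me^{-l/n^6}:l=0,\dots,n^8\}$, which preserves their order. This gives a set $\mathcal L_n$ of values of $\lambda$, with
$$\log|\mathcal L_n|\le C(m+1)\log n=o(q\log n),\qquad \log|\mathcal Q_n|\le Cq\log n .$$

A rounded baseline $\Lambda'$ satisfies $\Lambda'\le\Lambda\le e^{1/n^6}\Lambda'+Me^{-n^2}$, and $\exp(-e^x)$ is Lipschitz. So each $\theta$ has a pair in $\mathcal L_n\times\mathcal Q_n$ with $|p_\theta-p_{\lambda,Q}|\le n^{-4}$ whenever $\|V\|\le n$. Since $P(\|V\|>n)\le e^{-n}$, we have $h^2(\theta)\le2h^2(\lambda)+Cn^{-4}$. With probability tending to one, for all $\theta$,
$$\ell_n(\theta)-\ell_n^*\le\mathcal T(\lambda,Q):=\sum_i\log\frac{p_{\lambda,Q}(Y_i)+n^{-2}}{p^*(Y_i)} .$$

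**Step 2: part (i).** The expected square root of one ratio in this sum is at most $1-h^2(\lambda)/2+C/n$. Markov's inequality gives
$$P\{\mathcal T(\lambda,Q)\ge-nh^2(\lambda)+2x\}\le Ce^{-x}.\tag{3}$$
A union bound over $\mathcal L_n\times\mathcal Q_n$ proves (i). It also shows that, with probability tending to one, $\mathcal T(\lambda,Q)\le0$ for all pairs with $h(\lambda)>C\varepsilon_n$. For (ii) we may therefore restrict to $h(\lambda)\le C\varepsilon_n$.

**Step 3: a gradient bound.** Fix $\iota\in(0,1)$, on which constants may now depend. Let $v\in\mathbb R^K$ denote the last argument of $F_\lambda$, distributed as an independent standard normal vector. Put $g=\|\nabla_v\log(F_\lambda+n^{-2})\|$. Lemma 1 gives $g\le C\log n$. We claim that, with $g$ evaluated at $(Y,U,V_0,v)$,
$$Eg^2\le\varepsilon_n^2n^{\iota}.\tag{4}$$

Fix $(y,U,V_0)$ and let $\varphi(v)=\sqrt{F_\lambda}-\sqrt{p^*}$. As $p^*$ does not depend on $v$, we have $\nabla\varphi=\nabla_v\sqrt{F_\lambda}$, and Lemma 1 bounds the derivatives of $\varphi$ of each order. Let $\varphi_{\mathbf i}$ be its coefficients in the orthonormal Hermite basis. The identity
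$$E_v\|\nabla^j\varphi\|^2=\sum_{\mathbf i}|\mathbf i|(|\mathbf i|-1)\cdots(|\mathbf i|-j+1)\varphi_{\mathbf i}^2$$
shows that $\sum|\mathbf i|^l\varphi_{\mathbf i}^2\le C_l$ for every $l$. By Hölder's inequality,
$$E_v\|\nabla\varphi\|^2=\sum|\mathbf i|\varphi_{\mathbf i}^2\le C_l(E_v\varphi^2)^{1-1/l}.$$
Summing over $y$ and applying Jensen's inequality gives $E\sum_y\|\nabla_v\sqrt{F_\lambda}\|^2\le C_lh(\lambda)^{2-2/l}$.

Now $p^*\le2F_\lambda+2\varphi^2$ and $F_\lambda g^2\le4\|\nabla_v\sqrt{F_\lambda}\|^2$. Hence
$$Eg^2=E\sum_yp^*g^2\le C_lh(\lambda)^{2-2/l}+Ch^2(\lambda)\log^2n .$$
Since $h(\lambda)\le C\varepsilon_n$ and $\varepsilon_n^2\ge1/n$, taking $l>1/\iota$ proves (4).

**Step 4: a coarse net.** Let $\delta=n^{-4\iota}$, and let $\mathcal Q'$ be a $\delta$-net of frames with $\log|\mathcal Q'|\le5K\iota\,q\log n$. By (3), with probability tending to one,
$$\max_{\mathcal L_n\times\mathcal Q'}\mathcal T\le11K\iota\,q\log n.\tag{5}$$

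For $Q\in\mathcal Q_n$, choose $Q'\in\mathcal Q'$ within distance $\delta$, and put
$$\Delta=\log\{p_{\lambda,Q}(Y)+n^{-2}\}-\log\{p_{\lambda,Q'}(Y)+n^{-2}\}.$$
The two terms have the same law, so $E\Delta=0$.

Join $Q'$ to $Q$ by the frames $Q_t=B_t(B_t^\top B_t)^{-1/2}$, where $B_t=Q'+t(Q-Q')$. The singular values of $B_t$ lie in $[1-\delta,1+\delta]$, so $\|\dot Q_t\|_F\le C\delta$. Then
$$|\Delta|\le\int_0^1g_t\,\|\dot Q_t^\top V_1\|\,dt,$$
where $g_t$ is $g$ evaluated at $v=Q_t^\top V_1$ and has the same law as $g$. For $j\ge2$, Hölder's inequality, Gaussian moment bounds and (4) give
$$E|\Delta|^j\le(C\log n)^{j-2+2\iota}(Eg^2)^{1-\iota}\big(C\delta\sqrt{j/\iota}\big)^j\le j!\,(C\delta\log n)^j\,\varepsilon_n^2n^{2\iota}.$$
The right side is at most $\tfrac12j!\,\delta\varepsilon_n^2\,(C\delta\log n)^{j-2}$. Bernstein's inequality therefore gives, with probability at least $1-e^{-x}$,
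$$\mathcal T(\lambda,Q)-\mathcal T(\lambda,Q')\le(2n\delta\varepsilon_n^2x)^{1/2}+C\delta x\log n .$$

Take $x=Cq\log n$ and a union bound over the pairs $(\lambda,Q)$ under consideration. The right side is $o(q)$. Together with (5), this bounds $\ell_n(\hat\theta_{[K]})-\ell_n^*$ by $12K\iota\,q\log n$ with probability tending to one. Since $\iota$ is arbitrary, (ii) follows. ∎

### B.3 Approximation by Quadrature

**Lemma 2.** *Under C1–C4 and (2), there is $\theta_n\in\Theta_{n,K^*}$ with $\ell_n(\theta_n)-\ell_n^*\ge-o_p(q\log n)$.*

*Proof.* Give component $(k,j)$ the weight $\omega_{0k}w_{\kappa_kj}$, the predictor $\eta_{kn}$ and the baseline $\exp(\sigma_kz_{\kappa_kj})\Lambda_{kn}$. This defines $\theta_n\in\Theta_{n,K^*}$. Put $\delta_n=a_n+\sum_k\sigma_k^{2\kappa_k}=o(\varepsilon_n)$. By C3, $\delta_n$ and every $\sigma_k$ are bounded by negative powers of $n$. Fix $\iota\in(0,1/4)$ with $\delta_nn^{2\iota}\to0$. We first show that
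$$|p_{\theta_n}-p^*|\le C\delta_n\{(p^*)^{1-\iota}+n^{-2}\}.\tag{6}$$

Fix $k$ and $y$, drop these indices, and write $\eta=\eta_{kn}$ and $\bar f=E_\zeta f(\eta+\sigma\zeta)$. Choose an integer $l$ with $\sigma^l\le n^{-2}$. By Lemma 1, $f^{(1-\iota)/l}$ is Lipschitz with a uniform constant, so $f(x)^{1-\iota}\le C\{f(x')^{1-\iota}+|x-x'|^l\}$. Take $x'=\eta+\sigma\zeta$, average, and use Jensen's inequality to get
$$f(\eta+\sigma x)^{1-\iota}\le C\{\bar f^{1-\iota}+n^{-2}(1+|x|^l)\}.\tag{7}$$

Expand $f(\eta+\sigma x)$ in $x$ to order $2\kappa-1$. The Taylor polynomial has the same mean under the normal law and under the quadrature rule. Since $|f^{(2\kappa)}|\le Cf^{1-\iota}$, (7) bounds the remainder and gives
$$\Big|\sum_jw_{\kappa j}f(\eta+\sigma z_{\kappa j})-\bar f\Big|\le C\sigma^{2\kappa}(\bar f^{1-\iota}+n^{-2}).$$

Let $\tilde f$ be the cell function with $\Lambda_{kn}$ in place of $\Lambda_{0k}$. In the factorization $f=e^{-t}(1-e^{-t'})$, this changes $t$ and $t'$ by factors in $[1-a_n,1+a_n]$. Concavity of $1-e^{-t'}$ gives $|\log(\tilde f/f)|\le2a_n\Psi(f)$, and hence $|\tilde f-f|\le Ca_nf^{1-\iota}$. Apply (7) at the nodes and sum over $k$, using $\omega_{0k}\bar f\le p^*$. This proves (6).

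Let $R=(p_{\theta_n}/p^*-1)1\{p^*\ge n^{-2}\}$, evaluated at $Y$. By (6), $|R|\le1/2$ and $ER^2\le C\delta_n^2$. Both probability vectors sum to one, so
$$|ER|\le E\sum_{y:\,p^*(y)<n^{-2}}|p_{\theta_n}(y)-p^*(y)|\le C/n .$$
With probability at least $1-C/n$, every subject has $p^*(Y_i)\ge n^{-2}$. On that event,
$$\ell_n(\theta_n)-\ell_n^*\ge\sum_i(R_i-R_i^2)\ge-O_p(1+n\delta_n^2),$$
and $1+n\delta_n^2=o(q\log n)$. ∎

### B.4 From Hellinger Distance to Moments

Comparing atomic measures through their moments, by interpolation and by squared polynomials, is a classical technique (Lindsay, 1989; Wu and Yang, 2020). Here the common coefficient $\beta$ reduces the comparison to one dimension. For a probability measure $\mu$ on $[0,\infty)$, put
$$S_{c,\mu}(\xi)=\int\exp(-te^{c\xi})\,\mu(dt),$$
and let $\|\cdot\|_2$ be the $L_2$ norm for standard normal $\xi$.

**Lemma 3.** *Fix $A>1$, $N$ and $c_0\ne0$. Let $|c|\le A$, and let $\mu$ and $\mu^\circ$ be probability measures on $[0,A]$ and $[1/A,A]$ respectively, supported on at most $N$ points in total. If $\phi$ and its first $N$ derivatives are bounded by one on $[0,A]$, then*
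$$|c-c_0|+\Big|\int\phi\,d(\mu-\mu^\circ)\Big|\le C\,\|S_{c,\mu}-S_{c_0,\mu^\circ}\|_2,$$
*where $C$ depends only on $A$, $N$ and $c_0$.*

*Proof.* List the support points as $t_1,\dots,t_N$, with repetition if needed. Let $\pi_i(t)=\prod_{l<i}(t-t_l)$ and $m_i=\int\pi_i\,d(\mu-\mu^\circ)$. Newton's interpolation formula gives
$$\int\phi\,d(\mu-\mu^\circ)=\sum_{i=1}^Nm_i\,\phi[t_1,\dots,t_i],\tag{8}$$
where brackets denote divided differences. So it suffices to bound $\Delta=|c-c_0|+\sum|m_i|$.

Suppose that $\|S_{c,\mu}-S_{c_0,\mu^\circ}\|_2/\Delta\to0$ along a sequence. Pass to a subsequence on which $c,t_i,\mu,\mu^\circ$ converge, with limits marked by bars, and on which $(c-c_0)/\Delta\to e_0$ and $m_i/\Delta\to e_i$. Then $\sum_{i=0}^N|e_i|=1$.

Since $\Delta$ is bounded, $S_{\bar c,\bar\mu}=S_{c_0,\bar\mu^\circ}$ on $\mathbb R$. The right side is strictly monotone, so $\int t\,d\bar\mu>0$ and $\bar c$ has the sign of $c_0$. As $c_0\xi\to-\infty$, the two sides approach one at the exact rates $e^{\bar c\xi}$ and $e^{c_0\xi}$. Hence $\bar c=c_0$.

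Write the difference as $(S_{c,\mu}-S_{c_0,\mu})+(S_{c_0,\mu}-S_{c_0,\mu^\circ})$. Apply the mean value theorem to the first term and (8) to the second, divide by $\Delta$, and pass to the limit. With $s=e^{c_0\xi}$ and $\phi_s(t)=e^{-st}$, we obtain
$$\frac{e_0}{c_0}\,s\log s\int te^{-st}\,\bar\mu(dt)=\sum_{i=1}^Ne_i\,\phi_s[\bar t_1,\dots,\bar t_i],\qquad s>0 .$$
The right side is entire in $s$. The left side has no finite derivative at zero unless $e_0=0$, so both sides vanish. Expanding in $s$ shows that the functional $\phi\mapsto\sum_ie_i\phi[\bar t_1,\dots,\bar t_i]$ annihilates all polynomials. Applying it to the limits of the $\pi_i$ gives $e_i=0$ for every $i$, a contradiction. ∎

Choose a coordinate of $W$ on which $\beta_0$ is nonzero. Let $\xi$ be its standardized residual after regression on the other coordinates of $(W,Z)$. Let $\Xi$ consist of those other coordinates, $D$ and $U_1$. Then $\xi$ is standard normal and independent of $\Xi$. Because $\beta$ is shared by all components,
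$$\log\Lambda_j(U_1)+\eta_j=c\,\xi+x_j,\qquad \log\Lambda_{0k}(U_1)+\eta_{kn}=c_0\xi+x_k^* .$$
Here $c$ does not depend on $j$, $c_0\ne0$ is fixed, and $x_j\in[-\infty,\infty)$ and $x_k^*$ are functions of $\Xi$.

**Lemma 4.** *Assume C1–C4 and (2), and fix $K$ and $\pi_0\in(0,1)$. There are $d_0>0$, a constant $C$, and a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-d_0,d_0]$ and zero outside $(-2d_0,2d_0)$, with the following property. For all large $n$ and each $\theta\in\Theta_{n,K}$, with probability at least $1-\pi_0$ over $\Xi$:*

*(a) The windows $I_k=(x_k^*-2d_0,\,x_k^*+2d_0)$ are disjoint.*

*(b) $|c-c_0|\le C\{h(\theta)+n^{-1}\}$, and for all $k$ and $0\le i\le2K^*-1$,*
$$\Big|\sum_{j:\,x_j\in I_k}\omega_j\,\chi(x_j-x_k^*)(x_j-x_k^*)^i-\omega_{0k}\sigma_k^iE\zeta^i\Big|\le C\{h(\theta)+n^{-1}\}.$$

*(c) If $x_j\in I_k$ for fewer than $\kappa_k$ indices $j$, then $\sigma_k^{2\kappa_k-2}\le C\{h(\theta)+n^{-1}\}$.*

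*Proof.* Let $\mu=\sum_j\omega_j\delta_{\exp(x_j)}$, so that $1-p_\theta(0)=S_{c,\mu}(\xi)$. Choose a fixed $N_0\ge K^*$ with $\max_k\sigma_k^{2N_0}=o(n^{-1})$. Let $\mu^\circ$ put mass $\omega_{0k}w_{N_0l}$ at $\exp(x_k^*+\sigma_kz_{N_0l})$. The derivatives of $\exp(-e^x)$ are bounded, so Taylor's formula gives $|1-p^*(0)-S_{c_0,\mu^\circ}(\xi)|\le n^{-1}$.

Also $E\{p_\theta(0)-p^*(0)\}^2\le4h^2(\theta)$. By Markov's inequality, with probability at least $1-\pi_0/2$,
$$\|S_{c,\mu}-S_{c_0,\mu^\circ}\|_2\le Ch(\theta)+n^{-1}.$$

All predictors have bounded variance, $\Lambda_j\le M$, and $\log\Lambda_{0k}(U_1)$ is bounded. For $k\ne l$, the difference $x_k^*-x_l^*$ converges in probability to a variable that is almost surely nonzero, by C2. We can therefore choose $A$ and $d_0$, independent of $n$ and $\theta$, such that with probability at least $1-\pi_0/2$ the hypotheses of Lemma 3 hold and $|x_k^*-x_l^*|\ge4d_0$ for all $k\ne l$. This gives (a).

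For (b), apply Lemma 3 to $\phi(t)=\chi(\log t-x_k^*)(\log t-x_k^*)^i$, whose derivatives are uniformly bounded. For large $n$, the cutoff equals one at the atoms of $\mu^\circ$ from subgroup $k$ and zero at the others. Exactness of the quadrature gives $\int\phi\,d\mu^\circ=\omega_{0k}\sigma_k^iE\zeta^i$.

For (c), take a monic polynomial $P$ of degree $\kappa_k-1$, with all roots in $(-2d_0,2d_0)$, that vanishes at $x_j-x_k^*$ for every $x_j\in I_k$. Its coefficients are bounded, so (b) applied to the monomials of $P^2$ gives $\omega_{0k}EP(\sigma_k\zeta)^2\le C\{h(\theta)+n^{-1}\}$. Expansion in Hermite polynomials gives $EP(\sigma_k\zeta)^2\ge(\kappa_k-1)!\,\sigma_k^{2\kappa_k-2}$. ∎

### B.5 Proof of Theorem 2

Lemma 2 gives $\ell_n(\hat\theta_{[K^*]})\ge\ell_n^*-o_p(q\log n)$. Each additional component raises the penalty by $\{1+o(1)\}q\log n$.

If $K>K^*$, Theorem 1(ii) gives
$$\mathrm{BIC}(K)-\mathrm{BIC}(K^*)\ge\{K-K^*-o_p(1)\}\,q\log n .$$

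If $K<K^*$, take any $\theta\in\Theta_{n,K}$ and a value of $\Xi$ for which the conclusions of Lemma 4 hold with $\pi_0=1/2$. The windows are disjoint, so some $I_k$ contains fewer than $\kappa_k$ of the $x_j$. By Lemma 4(c) and (2), $\inf_{\Theta_{n,K}}h(\theta)/\varepsilon_n\to\infty$. Theorem 1(i) then gives
$$\frac{\mathrm{BIC}(K)-\mathrm{BIC}(K^*)}{q\log n}\to_p\infty .$$

Since $\mathcal K$ is finite, $P(\hat K=K^*)\to1$. The last assertion of the theorem is the case in which every $\kappa_k=1$. ∎

### B.6 Proof of Theorem 3

By Theorem 2, it suffices to consider $\hat\theta=\hat\theta_{[K^*]}$. Theorem 1(i) and Lemma 2 give $h(\hat\theta)=O_p(\varepsilon_n)$. For the new subject, assign each fitted $x_j$ to the nearest $x_k^*$, and order the components within each block increasingly.

Fix $\pi_0$ and apply Lemma 4 conditionally on the data. We work on the event that it provides, which suffices because $\pi_0$ is arbitrary and the labelling does not depend on it. By part (c) and (2), outside an event of vanishing probability, every $I_k$ contains at least $\kappa_k$ of the $x_j$. There are $K^*$ components in all, so $I_k$ contains exactly $\kappa_k$, and these form block $k$.

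Part (b) with $i=0$ gives $\sum_j\hat\omega_{kj}\ge\omega_{0k}-o_p(1)$ for every $k$. Both sets of weights sum to one, so $\sum_j\hat\omega_{kj}\to_p\omega_{0k}$.

Now suppose that $\varepsilon_n=o(\sigma_k^{2\kappa-1})$, where $\kappa=\kappa_k$. Consider the measure $\hat\mu$ with atoms and masses
$$\hat z_j=\frac{x_{kj}-x_k^*}{\sigma_k},\qquad \hat w_j=\frac{\hat\omega_{kj}\,\chi(x_{kj}-x_k^*)}{\omega_{0k}} .$$
By part (b), its moments of orders $0,\dots,2\kappa-1$ converge in probability to those of $N(0,1)$.

The polynomial $P(x)=\prod_j(x-\hat z_j)$ satisfies $\int x^iP\,d\hat\mu=0$ for $0\le i<\kappa$. This is a linear system for its lower coefficients that involves only those moments. Its matrix converges to the nonsingular Hankel matrix of the normal law. Hence $P$ converges to the monic Hermite polynomial of degree $\kappa$, and $\hat z_j\to_pz_{\kappa j}$.

The limiting nodes are distinct, so the Vandermonde system for the masses gives $\hat w_j\to_pw_{\kappa j}$. Since $\sigma_k\hat z_j\to_p0$, the cutoff equals one with probability tending to one, and $\hat\omega_{kj}\to_p\omega_{0k}w_{\kappa j}$. Finally, the logarithm in the theorem equals $\sigma_k\hat z_j+(c-c_0)\xi$, and $c-c_0=O_p(\varepsilon_n)=o_p(\sigma_k)$ by part (b). ∎
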